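# Fundamental limits of the trade-off between path following and coordination in large fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated cooperative path-following design lets the errors of the vehicles act on the coordination variables, whereas a decoupled design does not. We determine how much can be gained in this way, over all control laws, when the vehicles start with independent errors. Consider $n$ linear nonminimum-phase vehicles with centered initial errors, boundedly many unstable zeros in a fixed compact set, and paths generated by a common curve. The gain is at most a constant times
$$\log(1+n)+\sum_{j\ge2}\log\Big(1+\frac1{w\lambda_j}\Big),$$
where $w$ is the weight of the disagreement and the $\lambda_j$ are the Laplacian eigenvalues. For $w\ge1$, this order is attained on every connected graph by parallel periodic formations with unconstrained vehicle inputs, Gaussian errors, and one real unstable zero per vehicle drawn from an interval. For these fleets, exact coordination removes the error of only $(\kappa+o(1))\log n$ vehicles, with $\kappa$ explicit. On straight paths we find their gain up to a factor $1+o(1)$, uniformly over graphs, as $n,w\to\infty$. For nonlinear constrained vehicles with Lipschitz finite-horizon costs and coordination variables of bounded acceleration, the gain per vehicle at disagreement $d$ per vehicle is $O(n^{-1/2}+d^{1/4})$. Both exponents are optimal.

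## I. Introduction

Survey and inspection missions often require a fleet to traverse prescribed curves in formation. In cooperative path following (CPF), each vehicle tracks a point of its own curve, selected by a coordination variable. The formation is in place when these variables agree.

A decoupled design runs a consensus law on the coordination variables and lets each vehicle track the result; see [1], [2] for background. An integrated design also lets the vehicles influence the variables, so that the fleet can accommodate a member with a large error [3]. Alessandretti and Aguiar [1] proposed a model predictive scheme that weighs the two errors against each other. They proved convergence and showed an advantage over the decoupled design in simulations with three vehicles. Recent work on predictive coordination also concerns stability [4]. These results leave open what the best balance is and whether the advantage survives in a large fleet.

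For one vehicle, the freedom to choose the timing is known to be powerful. Unstable zeros impose a positive lower bound on the trajectory-tracking error [5]. Aguiar, Hespanha and Kokotović [6] showed that path following can remove this bound. Timing laws that stabilize the zero dynamics are designed in [7], and the limits for general paths are studied in [8]. Stacking a fleet into one plant suggests that the same should hold for CPF. Indeed, for a fixed heterogeneous fleet with small enough errors, the two objectives need not conflict at all (Remark 2).

We show that this benefit does not scale, and we identify the law that replaces it. For the linear fleets described in the abstract, the decoupled cost is typically of order $n$. The amount that any controller can save is bounded by one spectral quantity of the graph (Theorem 1). For parallel formations with random real zeros, this quantity gives the correct order on every connected graph. We obtain the leading constant under exact coordination and on straight paths (Theorem 2). A weaker, optimal bound holds over a finite horizon for nonlinear constrained vehicles with Lipschitz costs (Theorem 3).

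The coherence limits of [9] arise from restrictions to local feedback. The limits proved here also apply to centralized nonlinear controllers. The closest related phenomenon is the growth of control energy in systems with few inputs [10], which Olshevsky [11] connected to logarithmic capacity. Those results concern a worst-case direction of a linear system. Here the quantity is an optimal expected cost, the timing enters nonlinearly and is constrained, and a graph determines the price of additional inputs.

We use the cheap-control identity behind [5], approximation by Blaschke products [12], [13], and the effective dimension of ridge regression [14]. The main additional step is a construction that respects the timing constraints on an arbitrary graph with asymptotically no loss.

Section II gives an example and states the problem. Section III presents the results and the attaining design, and Section IV applies them to standard formations. Section V concludes. The proofs are in the appendices.

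**Notation and definitions.** The graph is undirected, unweighted and connected, with $n\ge2$ vertices. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Norms of signals are $L^2$ norms, and $\mathbb E$ denotes expectation. Constants $C$ may change from line to line. They may depend on the data in the assumptions and on the timing limits, but never on $n$, the graph, or $w$. All $o(1)$ terms are uniform over graphs.

## II. Motivating Example and Problem Statement

### A. Cooperative path-following example

Consider vertical take-off aircraft on parallel straight lanes. The linearized planar model [15] is
$$\ddot c_i=-g\varphi_i+\epsilon_i u_i,\qquad \ddot\varphi_i=u_i,$$
where $c_i$ is the position along the lane, $\varphi_i$ is the tilt, and $\epsilon_i>0$ depends on the payload. There is an unstable zero at $\zeta_i=\sqrt{g/\epsilon_i}$. With $p_i=c_i-\epsilon_i\varphi_i$, the variable $z_i=\sqrt{2\zeta_i}\,(\dot p_i+\zeta_ip_i)/\zeta_i^2$ satisfies
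$$\dot z_i=\zeta_i z_i-\sqrt{2\zeta_i}\,c_i .$$

An initial error in $z_i$ can only be removed by moving $c_i$. The aircraft must therefore leave its reference point or move that point. In the second case, either disagreement appears or the neighbors move too, which excites their own unstable modes.

### B. Problem definition

Vehicle $i$ has position $c_i$, path $c_{d,i}$, and path error $y_i=c_i-c_{d,i}(\gamma_i)$. Fix a nominal speed $v_d>0$, limits $\bar\eta,\bar v>0$, and a horizon $T\in(0,\infty]$. A timing law $\gamma$ is *admissible* if its offset $\vartheta(t)=\gamma(t)-v_dt$ satisfies
$$\vartheta(0)=\dot\vartheta(0)=0,\qquad |\dot\vartheta|\le\bar\eta,\qquad|\ddot\vartheta|\le\bar v. \tag{1}$$
Define
$$E_i(\gamma_i)=\inf\int_0^T\|y_i\|^2dt,\qquad D=\int_0^T\sum_{\text{edges }\{i,j\}}(\gamma_i-\gamma_j)^2dt,$$
where the infimum is over the permitted motions of vehicle $i$.

The initial states, and possibly the models, are random. A *design* is a random $n$-tuple of admissible timing laws, which may depend on all these data. It is *decoupled* if it is independent of them. Any controller with admissible timing laws induces a design, and its path error is at least $\sum_iE_i(\gamma_i)$.

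**Problem 1.** For $w\in(0,\infty]$, let $J_w$ be the infimum of
$$\mathbb E\Big[\sum_iE_i(\gamma_i)+wD\Big]$$
over all designs, where $w=\infty$ imposes $D=0$. Let $J_{\rm dec}$ be the infimum over decoupled designs. Determine $J_{\rm dec}-J_w$. □

## III. Performance Limits and Their Attainment

For linear vehicles with initial errors of size $\sigma$, we measure the gain by
$$N=(J_{\rm dec}-J_w)/\sigma^2 .$$
In the setting of Theorem 2, $J_{\rm dec}=n\sigma^2$. Thus $N$ counts how many vehicles' worth of error can be removed.

The network enters through
$$\mu_1=\frac1n,\qquad \mu_j=w\lambda_j\ \ (j\ge2),\qquad \Phi=\sum_{j=1}^n\log\Big(1+\frac1{\mu_j}\Big). \tag{2}$$

The vehicles enter through a compact set $\mathcal Z$ in the open right half-plane that contains their unstable zeros. Put
$$\rho=\inf_\Theta\ \max_{\mathcal Z}|\Theta|^{1/\deg\Theta},\qquad \kappa=\frac1{2\log(1/\rho)},$$
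where $\Theta(s)=\prod_l(s-s_l)/(s+\bar s_l)$, with $\operatorname{Re}s_l>0$, ranges over the nonconstant finite Blaschke products. For $\mathcal Z=[a,b]$, Zolotarev's solution of this extremal problem [13] gives
$$\kappa=\frac{\mathbf K\big(\sqrt{1-a^2/b^2}\big)}{2\pi\,\mathbf K(a/b)}\le\frac{\log(4b/a)}{\pi^2}, \tag{3}$$
where $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus.

The results follow. Their assumptions are given in full in Section III-A.

**Theorem 1 (Limitation).** *Consider linear vehicles whose paths are generated by a common curve in $\mathbb R^m$, as in Assumptions 1 and 2. Then $N\le C\Phi$ for every graph and every $w\in(0,\infty]$. For $w=\infty$, $N\le(m\kappa+o(1))\log n$ as $n\to\infty$.*

When the zeros are real and random, let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of the kernel $2\sqrt{\zeta\tilde\zeta}/(\zeta+\tilde\zeta)$ with respect to their law. Set
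$$\nu(\mu)=\sum_k\frac{\alpha_k}{\alpha_k+\mu}.$$

**Theorem 2 (Sharp trade-off).** *Consider a parallel formation with random real zeros, as in Assumptions 1–3.*

1. *For every graph and every $w\in[1,\infty]$, $\ C^{-1}\Phi\le N\le C\Phi$.*
2. *For $w=\infty$, $\ N=(\kappa+o(1))\log n$ as $n\to\infty$, with $\kappa$ given by (3).*
3. *On straight paths, meaning $\psi(\gamma)=\gamma$ in Assumption 2,*
$$N=(1+o(1))\sum_{j=1}^n\nu(\mu_j)\qquad\text{as }\min(n,w)\to\infty. \tag{4}$$

**Theorem 3 (Nonlinear constrained vehicles).** *Let the finite-horizon costs be independent and Lipschitz, as in Assumption 4. For every design with $\mathbb ED\le nd$, there is a decoupled design with the same $\mathbb ED$ whose expected total path error is larger by at most*
$$C\big(\sqrt n+n\,d^{1/4}\big).$$
*For suitable vehicles on a chain, this order cannot be improved for any $n\ge2$ and $d\in[0,1]$.*

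**Remark 1.** The leading terms in Theorem 2 do not depend on $\bar\eta$, $\bar v$ or $\sigma$. If $\psi$ is bounded, the proof of Theorem 1 does not use (1). On closed paths, timing laws that jump and reverse therefore have the same asymptotic value in item 2 as timing laws that stay within one percent of the nominal speed.

### A. Main assumptions

**Assumption 1 (Linear vehicles).** The horizon is $T=\infty$. Each component of $c_i$ is the output of a chain of integrators with unconstrained input, and
$$\dot z_i=Z_iz_i-B_ic_i .$$
The pair $(Z_i,B_i)$ is controllable and has dimension at most $q$, and the eigenvalues of $Z_i$ lie in $\mathcal Z$. A motion is permitted if $z_i$ grows subexponentially. In coordinates where $Z_i+Z_i'=B_iB_i'$, define the initial error by
$$\sigma\xi_i=z_i(0)-\int_0^\infty e^{-Z_it}B_ic_{d,i}(v_dt)\,dt,$$
with $\sigma>0$ fixed. The stacked vector $\xi$ is independent of the models, has zero mean, and has covariance at most $I$. □

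This is the usual normal form of a linear system with a vector relative degree, with the stable internal states omitted. The integral is the initial value of $z_i$ on the nominal motion. Input constraints can only increase $J_w$, so the lower bound on $J_w$ from Theorem 1 remains valid with them.

**Assumption 2 (Paths).** The paths are continuous. There are a 1-Lipschitz curve $\psi:\mathbb R\to\mathbb R^m$ and uniformly bounded matrices $\Pi_i$ such that $B_ic_{d,i}(\gamma)-B_i\Pi_i\psi(\gamma)$ does not depend on $\gamma$. □

This covers translated, rotated and boundedly scaled copies of one curve. It also covers paths generated by a common sinusoidal exosystem.

**Assumption 3 (Parallel formation).** We have $q=m=1$, $\mathcal Z=[a,b]$ with $0<a<b$, $Z_i=\zeta_i$, and $B_i\Pi_i=\sqrt{2\zeta_i}$. The $\zeta_i$ are independent, with a common density bounded below by a positive constant on $[a,b]$. The vector $\xi$ is standard Gaussian. The function $\psi$ is $C^2$, and its derivative is periodic and nonzero almost everywhere. □

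For translated paths and a common zero direction, $\psi$ is the component of the path in that direction. The example of Section II-A has $\psi(\gamma)=\gamma$.

**Assumption 4 (General vehicles).** The horizon is finite. The random functions $E_i$ are independent and integrable, and $|E_i(\gamma)-E_i(\tilde\gamma)|\le\Lambda\|\gamma-\tilde\gamma\|$ for all admissible $\gamma,\tilde\gamma$. □

The Lipschitz bound holds whenever the paths are uniformly Lipschitz, the path errors are uniformly bounded on $[0,T]$, and the permitted motions do not depend on $\gamma$. The dynamics and the input and state constraints are otherwise arbitrary.

### B. The attaining timing laws

Let Assumptions 1–3 hold, and put $e_\zeta(t)=\sqrt{2\zeta}e^{-\zeta t}$. A *chart* assigns an admissible timing law $\gamma[x]$ to each $x$ in a ball $\|x\|\le r$ of a real Hilbert space, in such a way that
$$\|\gamma[x]-\gamma[\tilde x]\|\le\sigma\|x-\tilde x\|,\qquad \int_0^\infty e_\zeta\big(\psi(\gamma[x])-\psi(v_dt)\big)dt=\sigma\langle g(\zeta),x\rangle \tag{5}$$
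for some vectors $g(\zeta)$ of norm at most one. Its *covariance* is $\mathbb E\,g(\zeta)\otimes g(\zeta)$.

**Proposition 1.** *For each $\kappa_-\in(0,\kappa)$ there is a chart whose covariance has $k$-th eigenvalue at least $C^{-1}e^{-k/\kappa_-}$ for all $k$.*

On a long graph, small differences between neighbors can accumulate and violate (1). We prevent this by tying a sparse set of vehicles to the nominal schedule.

**Proposition 2.** *Fix $\delta\in(0,1/2]$. For finite $w\ge1$ there is a diagonal matrix $M\succeq0$ such that $G=(wL+M)^{-1}$ satisfies $G_{ii}\le2\delta$ for all $i$, and*
$$\log\det(I+G)\ge(1-o(1))\Phi\qquad\text{as }\min(n,w)\to\infty.$$

For $w=\infty$, take $G=\delta\mathbf1\mathbf1'$ instead.

Let $p_k>0$ be a summable sequence that is geometric from some index on. Suppose that the $k$-th eigenvalue of the covariance of a chart is at least $p_k$. By composing the chart with a diagonal contraction, we may assume that its covariance is $\operatorname{diag}(p_k)$. With $g_i=g(\zeta_i)$ and $R_k=G(I+p_kG)^{-1}$, define
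$$x^0_{i,k}=\sum_l(R_k)_{il}\,\xi_l\,g_{l,k},\qquad x_i=\min\Big(1,\frac r{\|x_i^0\|}\Big)x_i^0,\qquad\gamma_i=\gamma[x_i]. \tag{6}$$
For finite $w$, the first step solves linear systems with the matrices $wL+M+p_kI$, which couple only neighbors.

**Proposition 3.** *Let $\nu_p(\mu)=\sum_kp_k/(p_k+\mu)$. The designs (6) give $N\ge C^{-1}$ for all $n$ and $w$, and*
$$N\ge(1-o(1))\sum_j\nu_p(\mu_j)\qquad\text{as }\min(n,w)\to\infty.$$

**Remark 2.** In the chart of Proposition 1, the vectors $g(\zeta_i)$ are geometric sequences with distinct ratios when the zeros are distinct. They are then linearly independent. For a fixed fleet and small enough $\xi$, one $x$ in the chart solves $\langle g(\zeta_i),x\rangle=\xi_i$ for all $i$. By Lemma 1 below, the common timing $\gamma[x]$ gives $D=0$ and $E_i=0$ for every vehicle. The limitation in Theorem 2 is thus an effect of fleet size.

## IV. Cooperative Path Following in Standard Formations

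Let $\tau$ be the number of spanning trees, and let $f_k$ be the number of rooted spanning forests with $k$ components. The matrix-tree and matrix-forest theorems [16] state that $\prod_{j\ge2}\lambda_j=n\tau$ and $\det(I+wL)=\sum_kf_kw^{n-k}$. Hence
$$\Phi=\log\frac{\det(I+wL)}{w^{n-1}\tau}+\log\Big(1+\frac1n\Big)=\log\frac{\sum_kf_kw^{1-k}}{\tau}+\log\Big(1+\frac1n\Big). \tag{7}$$
So $\Phi$ is essentially the logarithm of a weighted count of the ways to split the fleet into groups with one leader each.

Inserting the standard Laplacian spectra gives the following orders for $w\ge1$.

| Graph | Order of $N$ in Theorem 2 |
|---|---|
| Chain | $\log n+n/\sqrt w$ |
| Square grid | $\log n+n\log(1+w)/w$ |
| Cubic grid or bounded-degree expander | $\log n+n/w$ |
| Complete graph | $\log n$ |

The chain is extremal in order. A walk around a spanning tree is a cycle of length $2(n-1)$ that uses each tree edge twice and visits every vertex. Comparing Rayleigh quotients with this cycle gives, for every connected graph,
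$$\lambda_j\ge\frac{(j-1)^2}{2n^2}. \tag{8}$$
It follows that $\Phi\le\log(1+n)+\pi n\sqrt{2/w}$. Taking $w=d^{-2/3}$ in Theorem 1, every design with $\mathbb ED\le nd$ satisfies
$$\frac1n\,\mathbb E\sum_iE_i\ \ge\ \frac{J_{\rm dec}}n-C\Big(\frac{\log n}n+d^{1/3}\Big).$$
In a large fleet, removing a fixed amount of path error per vehicle therefore requires a fixed disagreement per vehicle, whatever the topology.

For the aircraft of Section II-A with $b=2a$, (3) gives $\kappa\approx0.204$. Under exact coordination, multiplying a large fleet by ten adds, to leading order, less than half a vehicle to the gain. On a chain, (4) becomes
$$N\sim\frac n{2\sqrt w}\sum_k\sqrt{\alpha_k}$$
when $w\to\infty$ and $n/(\sqrt w\log n)\to\infty$.

Finally, the 3D nonholonomic vehicles of [1] satisfy Assumption 4 when their inputs and independent initial errors are bounded, their paths are uniformly Lipschitz, and no output constraint is imposed. Theorem 3 applies to them.

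## V. Conclusions

For parallel formations of heterogeneous nonminimum-phase vehicles, the value of integrating path following with coordination has the order (2) on every connected graph. Under exact coordination it is logarithmic in the fleet size. For general vehicles with independent Lipschitz finite-horizon costs, the value per vehicle also vanishes as the fleet grows and the disagreement per vehicle tends to zero.

The attaining design uses all initial errors at time zero and unconstrained vehicle inputs. We do not claim that one exchange per sampling period achieves it. Theorem 3 does not cover hard constraints on the path error.

## Appendix A. Proof of Theorem 1

We reduce the gain to a trace and then bound this trace by decomposing the signals with a Blaschke product. Since $N$ is nonincreasing in $w$, it suffices to treat finite $w$ and pass to the limit.

**Reduction to a trace.** Put $\theta_i=\psi(\gamma_i)-\psi(v_dt)$. Lemma 1 below gives $\sum_iE_i=\|\sigma\xi-V\theta\|^2$, where $V=\operatorname{diag}(V_i)$. Since $\xi$ is centered, the nominal timing is an optimal decoupled design, and $J_{\rm dec}=\sigma^2\mathbb E\|\xi\|^2$.

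Fix $0<\varepsilon<\min\operatorname{Re}\mathcal Z$. Let $x=e^{-\varepsilon t}\theta/\sigma$, and define $V^\varepsilon$ like $V$ with $Z_i-\varepsilon I$ in place of $Z_i$. Then $V\theta=\sigma V^\varepsilon x$.

Because $\psi$ is 1-Lipschitz, $D\ge\sigma^2\langle x,Lx\rangle$. Also $\|\theta_i(t)\|\le C(1+t)$, either by (1) or because $\psi$ is bounded. Hence $\|x\|^2\le C_\varepsilon n$. With $H=(wL+I/n)^{-1}$, we obtain
$$N\le C_\varepsilon+\mathbb E\sup_x\big\{2\xi'V^\varepsilon x-\|V^\varepsilon x\|^2-\langle x,H^{-1}x\rangle\big\}.$$
Put $f(t)=t/(1+t)$ and $K=V^\varepsilon(H\otimes I)V^{\varepsilon*}$. The supremum equals $\xi'f(K)\xi$, so
$$N\le C_\varepsilon+\mathbb E\operatorname{tr}f(K). \tag{9}$$

**Decomposition of the signals.** Fix $\kappa_+>\kappa$. Choose a Blaschke product $\Theta$, of degree $\ell$, with
$$\max_{\mathcal Z}|\Theta|<\beta:=e^{-\ell/(2\kappa_+)}.$$
For some $\varepsilon_0>0$, the same bound holds on a neighborhood of all the sets $\mathcal Z-\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$.

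The matrices $Z_i$ and $B_i$ are uniformly bounded. Indeed, $\operatorname{tr}B_iB_i'=2\operatorname{tr}Z_i$, and in a Schur basis the strictly upper triangular entries of $Z_i$ are entries of $B_iB_i'$. Cauchy's formula and compactness therefore give $\|\Theta(Z_i-\varepsilon I)^k\|\le C\beta^k$.

Identify the complexified signal space with the Hardy space $\mathcal H^2$ through the Laplace transform. Multiplication by $\Theta$ is an isometry, and
$$V_i^\varepsilon(\Theta^kx)=\Theta(Z_i-\varepsilon I)^kV_i^\varepsilon x.$$
Consequently, uniformly in $i$ and $0\le\varepsilon\le\varepsilon_0$,
$$\big\|V_i^\varepsilon|_{\Theta^k\mathcal H^2}\big\|\le C\beta^k. \tag{10}$$

**Estimate of the trace.** Take $\varepsilon=\varepsilon_0$. For $k\ge0$, let $P_k$ project onto $\Theta^k\mathcal H^2\ominus\Theta^{k+1}\mathcal H^2$. These projections have rank $\ell m$ and sum to the identity. Thus $K=\sum_kK_k$, with $K_k=V^\varepsilon(H\otimes P_k)V^{\varepsilon*}$. By (10), the eigenvalues of $K_k$ are dominated by the numbers $C\beta^{2k}/\mu_j$, each repeated $\ell m$ times.

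For positive semidefinite $X$ and $Y$,
$$\operatorname{tr}f(X+Y)=\operatorname{tr}(I+X+Y)^{-1}X+\operatorname{tr}(I+X+Y)^{-1}Y\le\operatorname{tr}f(X)+\operatorname{tr}f(Y).$$
Using this and comparing the sum over $k$ with an integral gives
$$\operatorname{tr}f(K)\le\ell m\sum_{j,k}f\Big(\frac{C\beta^{2k}}{\mu_j}\Big)\le\sum_j\Big[\ell m\,f\Big(\frac C{\mu_j}\Big)+m\kappa_+\log\Big(1+\frac C{\mu_j}\Big)\Big].$$
The right side is at most $C\Phi$. Since $\Phi\ge\log3$, (9) yields $N\le C\Phi$. As $w\to\infty$, only the term $j=1$ remains, and $N\le m\kappa_+\log n+C$. This proves the second claim, because $\kappa_+>\kappa$ was arbitrary. ∎

### A. Lemma

**Lemma 1.** *Under Assumptions 1 and 2,*
$$E_i(\gamma_i)=\|\sigma\xi_i-V_i\theta_i\|^2,\qquad V_i\theta:=\int_0^\infty e^{-Z_it}B_i\Pi_i\theta(t)\,dt .$$

*Proof.* Omit the index $i$ and let $y\in L^2$. By variation of constants, $z$ grows subexponentially exactly when $z(0)=\int_0^\infty e^{-Zt}Bc\,dt$. This condition reads
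$$Uy:=\int_0^\infty e^{-Zt}By\,dt=\sigma\xi-V\theta .$$
The normalization $Z+Z'=BB'$ gives $UU^*=I$. The least possible value of $\|y\|^2$ is therefore $\|\sigma\xi-V\theta\|^2$.

The minimizing position can be approximated, in $L^2$ distance, by smooth functions with the prescribed initial derivatives. The small resulting error in $Uy$ can be corrected with finitely many fixed smooth functions of compact support in $(0,\infty)$, since $U$ maps such functions onto its range. This gives permitted motions that approach the minimum. ∎

## Appendix B. Proof of Theorem 2

**Items 1 and 2.** The upper bounds are Theorem 1. For the lower bounds, apply Propositions 1 and 3 with $p_k=C^{-1}e^{-k/\kappa_-}$. Comparison with an integral gives
$$\nu_p(\mu)\ge\kappa_-\log\Big(1+\frac1{C\mu}\Big). \tag{11}$$
Letting $\kappa_-\uparrow\kappa$ proves item 2.

Inequality (11) also proves item 1 when $\min(n,w)\ge w_0$, for some constant $w_0$. If $n\ge w_0$ and $1\le w<w_0$, use $N(w)\ge N(w_0)$ and $\Phi(w)\le w_0\Phi(w_0)$. If $n<w_0$, then $\Phi$ is bounded and $N\ge C^{-1}$.

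**Item 3, upper bound.** The $\alpha_k$ are the nonzero eigenvalues of $\mathcal C=\mathbb E\,e_\zeta\otimes e_\zeta$. Define $\mathcal C_\varepsilon$ and $\nu_\varepsilon$ in the same way from $e^{\varepsilon t}e_\zeta$.

The matrix $K$ in (9) has the same nonzero eigenvalues as
$$(H^{1/2}\otimes I)V^{\varepsilon*}V^\varepsilon(H^{1/2}\otimes I),$$
whose expectation is $H\otimes\mathcal C_\varepsilon$. Since $\operatorname{tr}f$ is concave,
$$N\le C_\varepsilon+\sum_j\nu_\varepsilon(\mu_j). \tag{12}$$
By (10), the eigenvalues of $\mathcal C_\varepsilon$ after the first $\ell k$ sum to at most $C\beta^{2k}$. Thus $\nu_\varepsilon(\mu)\le\ell k+C\beta^{2k}/\mu$ for every $k$. Choosing the least $k$ with $\beta^{2k}\le\mu$ gives
$$\nu_\varepsilon(\mu)\le\kappa_+\log(1/\mu)+C\qquad(\mu\le1,\ \varepsilon\le\varepsilon_0). \tag{13}$$

**Item 3, lower bound.** When $\psi(\gamma)=\gamma$, the chart constructed for Proposition 1 has the form $\vartheta=\sigma Qx$, with $Q$ a linear contraction. Its covariance is $Q^*\mathcal CQ$. Hence $\alpha_k\ge C_0^{-1}e^{-k/\kappa_-}$ for a constant $C_0$.

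Now use a second chart. For $x\in L^2$, let $\vartheta$ be the output of the filter $\sigma(1+\varepsilon s)^{-3}$ with input $x$ and zero initial state. The first two derivatives of the impulse response are in $L^2$, so (1) holds on a small ball. Conditions (5) hold with $g(\zeta)=(1+\varepsilon\zeta)^{-3}e_\zeta$, and the covariance is at least $(1+\varepsilon b)^{-6}\mathcal C$. Proposition 3 therefore applies with
$$p_k=(1+\varepsilon b)^{-6}\begin{cases}\alpha_k,&k\le k_0,\\ C_0^{-1}e^{-k/\kappa_-},&k>k_0.\end{cases}$$

**Item 3, comparison.** The eigenvalues of $\mathcal C_\varepsilon$ dominate the $\alpha_k$, so $\nu_p\le\nu\le\nu_\varepsilon$. Given $\eta>0$, choose $\kappa_+/\kappa_-<1+\eta$. The bounds (11) and (13) hold uniformly in $k_0$ and $\varepsilon\le\varepsilon_0$. Hence there is $\mu_0>0$, independent of both, such that $\nu_\varepsilon\le(1+2\eta)\nu_p$ on $(0,\mu_0]$.

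As $\varepsilon\to0$ and $k_0\to\infty$, both eigenvalue sequences converge to $(\alpha_k)$ in $\ell^1$, by domination and convergence of their sums. Therefore $\mu\nu_p(\mu)$ and $\mu\nu_\varepsilon(\mu)$ converge uniformly to $\mu\nu(\mu)$, which is bounded away from zero on $[\mu_0,\infty)$. We can thus fix $\varepsilon$ and $k_0$ so that $\nu_\varepsilon\le(1+2\eta)\nu_p$ everywhere.

Since $\nu(1/n)\to\infty$, the constant in (12) is negligible. Combining (12) with Proposition 3 and letting $\eta\to0$ proves (4). ∎

## Appendix C. Analysis of the Attaining Timing Laws

### A. Background

We use the following facts about a connected electrical network [17], [18].

- Effective resistance is a metric, and it does not increase when conductances are added.
- The Schur complement of the Laplacian onto a vertex set $S$ is a weighted Laplacian with the same effective resistances on $S$. Its quadratic form is the energy of the harmonic extension.
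- By Foster's theorem, the sum over edges of conductance times effective resistance equals the number of vertices minus one.

### B. Proof of Proposition 1

**The chart.** Choose a small $h>0$ such that $v_dh$ divides a period of the derivative of $\psi$. For almost every $t_0>0$, this derivative is nonzero at all the points $v_d(t_0+lh)$, $l\ge0$. By periodicity, $\psi$ has local inverses near these points, with uniform bounds and uniformly continuous second derivatives.

Let $\chi\ge0$ be a nonzero smooth pulse supported close to $t_0$. For $x\in\ell^2$ with $\|x\|\le1$, use the local inverses to define $\gamma[x]$ by
$$\psi(\gamma[x](t))=\psi(v_dt)+\sigma\sum_{l\ge0}x_l\,\chi(t-lh),$$
with $\gamma[x](t)=v_dt$ outside the pulses. After scaling $\chi$ by a small constant, (1) and (5) hold, with $\|g\|\le1$ and
$$\langle g(\zeta),x\rangle=\langle e_\zeta,\chi\rangle\,\hat x(e^{-h\zeta}),\qquad \hat x(u)=\sum_lx_lu^l.$$
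Let $\mathcal J=[e^{-hb},e^{-ha}]$. The lower bound on the density gives
$$\mathbb E\langle g(\zeta),x\rangle^2\ge C^{-1}\|\hat x\|_{L^2(\mathcal J)}^2. \tag{14}$$

**The eigenvalues.** Choose $s_1,\dots,s_k\in[a,b]$ to maximize $\prod_{i<l}|s_i-s_l|/(s_i+s_l)$. Then $s_i$ maximizes on $[a,b]$ the modulus of the Blaschke product with zeros $s_l$, $l\ne i$. By the definition of $\rho$,
$$\prod_{l\ne i}\frac{|s_i-s_l|}{s_i+s_l}\ge\rho^{k-1}.$$
With $u_i=e^{-hs_i}$ and $\omega=hb/\sinh(hb)$,
$$\frac{|u_i-u_l|}{1-u_iu_l}=\frac{\sinh(h|s_i-s_l|/2)}{\sinh(h(s_i+s_l)/2)}\ge\omega\,\frac{|s_i-s_l|}{s_i+s_l}.$$

The function $\prod_{l\ne i}(u-u_l)/(1-u_lu)$ has a coefficient sequence of norm one. It vanishes at $u_l$ for $l\ne i$, and its modulus at $u_i$ is at least $(\omega\rho)^k$. On the $k$-dimensional span of these functions, therefore,
$$\|x\|\le k(\omega\rho)^{-k}\max_{\mathcal J}|\hat x|.$$

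Each derivative of $\hat x$ is bounded on $\mathcal J$ by a constant times $\|x\|$. The Gagliardo–Nirenberg inequality thus gives, for every $\epsilon\in(0,1)$,
$$\max_{\mathcal J}|\hat x|\le C_\epsilon\|\hat x\|_{L^2(\mathcal J)}^{1-\epsilon}\|x\|^\epsilon.$$
By (14) and the min–max principle, the $k$-th eigenvalue of the covariance is at least $C^{-1}[(\omega\rho)^k/k]^{2/(1-\epsilon)}$. Since $\rho^2=e^{-1/\kappa}$, it remains to take $h$ and $\epsilon$ small enough. ∎

### C. Proof of Proposition 2

Let $\varrho$ denote effective resistance for the Laplacian $wL$. Choose a maximal vertex set $S$ whose points are at mutual resistance greater than $\delta$. Let $M$ equal $1/\delta$ on $S$ and zero elsewhere.

The entry $G_{ii}$ is the resistance from $i$ to a ground that is joined to each point of $S$ by a resistor $\delta$. Every vertex is within resistance $\delta$ of $S$, so $G_{ii}\le2\delta$.

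**The determinant.** Fix $o\in S$. Let $\mathbf e_i$ denote the coordinate vectors, and put $\Gamma=(wL+\delta^{-1}\mathbf e_o\mathbf e_o')^{-1}$. The matrix-tree theorem gives $\det\Gamma^{-1}=\delta^{-1}w^{n-1}\tau$. Hence
$$\det(wL+M)\le\det(\Gamma^{-1}+M)=\delta^{-1}w^{n-1}\tau\,\det(I+\delta^{-1}\Gamma_{SS}).$$

Assign each vertex to a point of $S$ within resistance $\delta$. Adjacent vertices are at resistance at most $1/w\le1$, and the graph is connected. So $S$ carries a tree rooted at $o$ in which each $s\neq o$ and its parent $s^-$ satisfy $\varrho(s,s^-)\le2\delta+1$.

The vectors $\mathbf e_o$ and $\mathbf e_s-\mathbf e_{s^-}$ form a basis of $\mathbb R^S$ with determinant $\pm1$. On them, the form $I+\delta^{-1}\Gamma_{SS}$ takes the values $2$ and $2+\varrho(s,s^-)/\delta\le3/\delta$, respectively. Hadamard's inequality gives
$$\det(wL+M)\le w^{n-1}\tau\,(3/\delta)^{|S|}.$$
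Since $\det(I+G)\ge\det(I+wL)/\det(wL+M)$, (7) yields
$$\log\det(I+G)\ge\Phi-\log2-|S|\log(3/\delta). \tag{15}$$

**The size of $S$.** It remains to show that $|S|=o(\Phi)$. This is clear if $|S|=1$, so let $|S|\ge2$.

Let $A$ be the Schur complement of $wL$ onto $S$. Foster's theorem and the separation of $S$ give $\operatorname{tr}A\le2|S|/\delta$. Thus at least $|S|/2$ eigenvalues of $A$ are at most $4/\delta$.

Distinct points of $S$ are more than $\delta w$ edges apart. For large $w$, we can therefore choose disjoint paths of $\ell=\lfloor\delta w/16\rfloor$ vertices, one starting at each point of $S$. The Cauchy–Schwarz inequality along these paths gives
$$\ell\|x_S\|^2\le2\|x\|^2+2\ell^2\,x'Lx\qquad(x\in\mathbb R^n).$$
If $x$ is the harmonic extension of a vector in the low eigenspace of $A$, then
$$w\,x'Lx\le\frac4\delta\|x_S\|^2\le\frac8{\delta\ell}\|x\|^2+\frac w2\,x'Lx .$$
So at least $|S|/2$ eigenvalues of $wL$ are at most $16/(\delta\ell)$. By (2),
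$$\Phi\ge\frac{|S|}2\log\Big(1+\min\Big(n,\frac{\delta\ell}{16}\Big)\Big).$$
The logarithm tends to infinity with $\min(n,w)$. Together with (15), this proves the claim. ∎

### D. Proof of Proposition 3

In this proof, $C$ does not depend on $\delta$. Since $(p_k)$ is eventually geometric,
$$-\frac{d\nu_p}{d\mu}=\sum_k\frac{p_k}{(p_k+\mu)^2}\le\frac C{\mu(1+\mu)},\qquad\nu_p(\mu)\ge C^{-1}\log\Big(1+\frac1\mu\Big). \tag{16}$$
In particular, $\sum_kp_kR_k^2\preceq CG$.

The map $x_i^0\mapsto x_i$ in (6) is the projection onto a ball. It is 1-Lipschitz and does not increase $|\langle g_i,\cdot\rangle|$. Lemma 1 and (5) therefore give
$$N\ge2\sum_i\mathbb E\,\xi_i\langle g_i,x_i\rangle-\sum_i\mathbb E\langle g_i,x_i^0\rangle^2-w\,\mathbb E\langle x^0,Lx^0\rangle. \tag{17}$$
For $w=\infty$, all the $x_i$ coincide and the last term is absent.

Write $x_i^0=X_i+\xi_iT_ig_i$, where $T_i=\operatorname{diag}_k((R_k)_{ii})$ and $X_i$ is independent of $(\xi_i,g_i)$. Then $0\preceq T_i\preceq2\delta I$. Put
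$$t_i=\mathbb E\langle g_i,T_ig_i\rangle=\sum_kp_k(R_k)_{ii},\qquad t=\sum_it_i.$$

**The quadratic terms.** Independence, $\|g_i\|\le1$ and $p_kR_k\preceq I$ give
$$\mathbb E\langle g_i,x_i^0\rangle^2\le\sum_kp_k^2(R_k^2)_{ii}+2\delta t_i\le2t_i. \tag{18}$$
Also $\mathbb E\langle x^0,Lx^0\rangle=\sum_kp_k\operatorname{tr}(R_kLR_k)$. We have $R_k(wL+p_kI)R_k\preceq R_k$, with $wL$ omitted when $w=\infty$. Hence the two subtracted terms in (17) total at most $(1+2\delta)t$.

**The linear term.** Integrate by parts in the Gaussian variable $\xi_i$. Inside the ball, the derivative of the projection is the identity. At a point $x$ outside it, the derivative is $(r/\|x\|)I-r\,x\otimes x/\|x\|^3$. Therefore
$$\mathbb E\,\xi_i\langle g_i,x_i\rangle\ge\mathbb E\Big[\langle g_i,T_ig_i\rangle\Big(1-\frac{\|x_i^0\|^2}{r^2}\Big)\Big]-\frac1r\,\mathbb E\big[|\langle g_i,x_i^0\rangle|\,\|T_ig_i\|\big].$$
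Here
$$\mathbb E\big[\|x_i^0\|^2\mid g_i\big]\le\sum_kp_k(R_k^2)_{ii}+4\delta^2\le C\delta,\qquad\mathbb E\|T_ig_i\|^2\le2\delta t_i .$$
With (18) and the Cauchy–Schwarz inequality, this gives $\mathbb E\,\xi_i\langle g_i,x_i\rangle\ge(1-C\sqrt\delta)t_i$. Thus
$$N\ge(1-C\sqrt\delta)\,t. \tag{19}$$

**Evaluation of $t$.** For $w=\infty$, $t=\nu_p(1/(\delta n))$. For a fixed small $\delta$, (19) then bounds $N$ away from zero, and by monotonicity the same bound holds for every $w$. By (16), $t\ge\nu_p(1/n)-C\log(1/\delta)$.

For finite $w$, $t=\sum_j\nu_p(\tilde\mu_j)$, where $\tilde\mu_1\le\dots\le\tilde\mu_n$ are the eigenvalues of $wL+M$. We have $\tilde\mu_j\ge\mu_j$ for $j\ge2$, and $\tilde\mu_1\ge1/\operatorname{tr}G\ge1/n=\mu_1$. Integrating the first bound in (16) and using Proposition 2 gives
$$\sum_j\nu_p(\mu_j)-t\le C\big(\Phi-\log\det(I+G)\big)=o(\Phi).$$

In both cases, the second bound in (16) shows that $t\ge(1-o(1))\sum_j\nu_p(\mu_j)$ for fixed $\delta$. In (19), let first $\min(n,w)\to\infty$ and then $\delta\to0$. ∎

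## Appendix D. Proof of Theorem 3

**Upper bound.** Take as decoupled design an independent copy of the given design $\gamma$. It has the same $\mathbb ED$. For a deterministic tuple $\tilde\gamma$, put
$$X(\tilde\gamma)=\sum_i\big(\mathbb EE_i(\tilde\gamma_i)-E_i(\tilde\gamma_i)\big).$$
The increase in expected path error is $\mathbb EX(\gamma)$. For every $w>0$, it is at most $wnd+\mathbb E\sup(X-wD)$, where the supremum is over admissible tuples.

Let $\tilde E_i$ be independent copies of the $E_i$, and let $\varsigma_i$ be independent standard Gaussian variables. Symmetrization and Jensen's inequality bound the last expectation by
$$\mathbb E\sup\Big\{\sqrt{\pi/2}\sum_i\varsigma_i(\tilde E_i-E_i)(\gamma_i)-wD\Big\}.$$
The Sudakov–Fernique inequality [19] states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Applied conditionally on the $E_i$ and $\tilde E_i$, it gives the bound
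$$\mathbb E\sup\Big\{\sqrt{2\pi}\,\Lambda\sum_i\int_0^T\vartheta_i\,dW_i-wD\Big\},$$
where the $W_i$ are independent Brownian motions.

On functions with $\vartheta(0)=\dot\vartheta(0)=0$, the form $\int_0^T\ddot\vartheta^2dt$ has the cantilever eigenvalues $\omega_k\ge C^{-1}k^4$. By (1), for any $\varepsilon>0$ we may add the nonnegative quantity $\varepsilon(n\bar v^2T-\sum_i\|\ddot\vartheta_i\|^2)$ inside the supremum. Maximizing mode by mode and using (8) gives
$$\mathbb EX(\gamma)\le wnd+C\varepsilon n+C\sum_{j,k}\frac1{w\lambda_j+\varepsilon\omega_k}\le wnd+C\Big(\varepsilon n+\frac1\varepsilon+\frac n{\sqrt{w\varepsilon}}\Big).$$
The choice $\varepsilon=n^{-1/2}+d^{1/4}$ and $w=\varepsilon^{-3}$ proves the bound.

**Optimality.** We use a block argument of Imry–Ma type [20]. Let each vehicle be constrained to move on a unit circle at speed $v_d$. It starts a quarter lap ahead of or behind its reference point, according to independent fair signs $\epsilon_i$. Then
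$$E_i=\int_0^T(2-2\epsilon_i\sin\vartheta_i)\,dt,$$
so every decoupled design has expected path error $2Tn$.

Fix a nonzero admissible offset $\chi$ with $0\le\chi\le1$, and take $\vartheta_i=x_i\chi$ with $|x_i|\le1$. The gain is $2\,\mathbb E\sum_i\epsilon_iF(x_i)$, where $F(x)=\int_0^T\sin(x\chi)\,dt$ is odd and satisfies $F(x)\ge C^{-1}x$ on $[0,1]$.

The choice $x_i=\operatorname{sign}\sum_l\epsilon_l$ has $D=0$ and gains at least $C^{-1}\sqrt n$.

Alternatively, cut the chain into blocks of length $\ell$, with $4\le\ell\le n$, and set $x_i=0$ on the leftover vertices. On each block, let $h_i$ be a tent of height one that vanishes at both ends. Set $x_i=h_i\operatorname{sign}\sum_l\epsilon_lF(h_l)$, with the sum taken over the block. Then $D\le Cn/\ell^2$, and Khintchine's inequality gives a gain of at least $C^{-1}n/\sqrt\ell$.

Taking $\ell$ to be a large enough multiple of $d^{-1/2}$ gives $D\le nd$ and a gain of at least $C^{-1}nd^{1/4}$. If this $\ell$ exceeds $n$, then $nd^{1/4}\le C\sqrt n$ and the first choice suffices. ∎
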